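\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{How robust can a totally positive matrix be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The radius of total positivity of a matrix is its distance to the nearest matrix with a nonpositive minor. Hlad\'{\i}k showed how to compute it for a given matrix. We ask how large it can be for an $n\times n$ matrix of norm one. The answer is $\gamma^{-n+o(n)}$ in all the usual norms, where $\gamma\approx4.60$ is defined by the principal eigenfunction of convolution with $x/\sinh x$ on an interval. The proof turns the optimality conditions of a closely related extremal problem into a polynomial identity, which is then solved asymptotically by potential theory. As a consequence, every matrix with entries in $[-1,1]$ is a difference of two totally positive matrices with entries at most $\gamma^{n+o(n)}$, and $\gamma$ cannot be decreased.
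\end{abstract}

\section{Introduction}

A matrix is \emph{totally positive} if all its minors are positive, and \emph{totally nonnegative} if they are all nonnegative. In his study of tolerances of matrix properties, Hlad\'{\i}k \cite{Hla} considered the radius of total positivity of $A\in\R^{n\times n}$,
$$
\delta^*(A):=\sup\{\delta\geq0;\ A+A'\mbox{ is totally positive whenever }\|A'\|<\delta\},
$$
and expressed it by the regularity radii of $n^2$ submatrices. We let the matrix vary and study the best possible relative tolerance,
$$
\Delta_n:=\sup\left\{\frac{\delta^*(A)}{\|A\|};\ A\in\R^{n\times n}\mbox{ is totally positive}\right\}.
$$
This is the inradius of the cone of totally positive matrices. If the data have a larger normwise relative uncertainty, then total positivity can never be guaranteed. For positive definite matrices and P-matrices the analogous question is trivial, since the identity matrix is optimal in the spectral norm. For total positivity there is no evident candidate.

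\paragraph{Notation and norms.}
We write $e$ for the all-ones vector, $e_i$ for the standard unit vectors and $\rho(\cdot)$ for the spectral radius. Absolute values and inequalities are entrywise, and zeros are ignored in counting sign changes. The symbol $[\mathcal{P}]$ is $1$ if $\mathcal{P}$ holds and $0$ otherwise. We allow any matrix norm with
\begin{align}\label{norm}
\|A\|\geq\|A\|_{\max}:=\max_{i,j}|a_{ij}|,\qquad \|e_i^{}e_j^T\|=1\quad\forall i,j.
\end{align}
This covers the induced $p$-norms, the Frobenius norm and the max-norm, and it implies $\|A\|\leq n^2\|A\|_{\max}$.

\paragraph{The result.}
For $0<\ell\leq\infty$, consider the operator on $L^2(-\ell,\ell)$ given by
$$
(T_\ell g)(\alpha):=\int_{-\ell}^{\ell}\frac{\alpha-\beta}{\sinh(\alpha-\beta)}\,g(\beta)\,d\beta .
$$
Its kernel is positive, symmetric and continuous. So for finite $\ell$ it has, up to a multiple, exactly one positive eigenfunction, and the corresponding eigenvalue is $\|T_\ell\|$ (the Perron--Jentzsch theorem). This eigenvalue increases strictly and continuously from $0$ to $\|T_\infty\|=\int_\R x/\sinh x\,dx=\pi^2/2$. Take the unique $\ell$ with $\|T_\ell\|=\pi^2/4$, let $g$ be the positive eigenfunction, and define $\gamma$ by
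\begin{align}\label{gamma}
\log\gamma:=-2\int_{-\ell}^{\ell}\frac{g(\alpha)\log|\sinh\alpha|}{\cosh\alpha}\,d\alpha
\bigg/\int_{-\ell}^{\ell}\frac{g(\alpha)}{\cosh\alpha}\,d\alpha .
\end{align}

\begin{theorem}\label{thmMain}
We have $\gamma>1$, and for all norms satisfying \eqref{norm},
$$
\lim_{n\to\infty}\Delta_n^{1/n}=\frac1\gamma.
$$
\end{theorem}

A six-point Gauss quadrature gives $\ell\approx1.49$ and $\gamma\approx4.60$. Thus about $2.2\,n$ correct bits, relative to the largest entry, are needed even for the most favourable matrix. These decimal values are not certified, and no proof depends on them.

\paragraph{Related work.}
Earlier perturbation results concern a given matrix. Besides \cite{Hla}, they include Garloff's criterion for interval matrices \cite{Gar} and the tolerances of single entries in \cite[Section~9.5]{FalJoh} and \cite{AdmGar}. We know of no previous study of $\Delta_n$.

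The closest extremal result is due to Beckermann \cite{Bec}. He showed that the smallest condition number of a positive definite Hankel matrix grows exponentially, with base about $3.21$. This bounds the radius of totally positive Hankel matrices. General totally positive matrices, however, have condition numbers arbitrarily close to one. In the other direction, the sufficient condition of Katkova and Vishnyakova \cite{KatVis} forces $a_{1n}a_{n1}/(a_{11}a_{nn})\leq e^{-\Omega(n^2)}$, so it produces only matrices with relative radius $e^{-\Omega(n^2)}$.

\paragraph{Tools and the structure of the paper.}
An \emph{initial} submatrix is a square submatrix with consecutive rows and columns that meets the first row or the first column. A \emph{corner} submatrix is an initial one that contains the position $(n,1)$ or $(1,n)$. We use two criteria; see Gasca and Pe\~na \cite{GasPen} or \cite{FalJoh}.
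\begin{enumerate}[(C1)]
\item A matrix with positive initial minors is totally positive.
\item A totally nonnegative matrix with nonsingular corner submatrices is totally positive.
\end{enumerate}
The arguments with sign changes and three-term recurrences are in the tradition of Gantmacher and Krein \cite{GanKre}, and Lemma~\ref{lemNull} uses the familiar device of corner cutting. For potential theory we refer to \cite{Ran}.

Section~\ref{sCorner} replaces $1/\Delta_n$, up to a polynomial factor, by the minimum $\kappa_n$ of a smooth function. Section~\ref{sOpt} derives a polynomial identity from the optimality conditions. Section~\ref{sAsy} obtains the growth rate of $\kappa_n$ from this identity.

\section{Corner submatrices}\label{sCorner}

Unless stated otherwise, $n=2m+1\geq3$ is odd and $A\in\R^{n\times n}$ is totally positive. Put $\langle p,q\rangle:=\{i\in\{1,\dots,n\};\ p\leq i\leq q\}$ and
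$$
I_k:=\langle n-k+1,2n-k\rangle,\qquad J_k:=\langle k-n+1,k\rangle,\qquad k=0,\dots,2n.
$$
The corner submatrices are $A[I_k,J_k]$ for $1\leq k\leq 2n-1$. Let $G_k\in\R^{n\times n}$ contain $A[I_k,J_k]^{-1}$ in the rows $J_k$ and columns $I_k$, and zeros elsewhere. Put $G_0=G_{2n}=0$ and $\Gamma(A):=\max_k\|G_k\|_{\max}$. By Cramer's rule,
\begin{align}\label{signs}
(-1)^{i+j+k-1}(G_k)_{ji}>0\qquad\forall i\in I_k,\ j\in J_k.
\end{align}

\begin{proposition}\label{propRad}
We have $\dfrac1{n^2\Gamma(A)}\leq\delta^*(A)\leq\dfrac1{\Gamma(A)}$.
\end{proposition}

\begin{proof}
Subtracting $1/(G_k)_{ji}$ from $a_{ij}$ makes $A[I_k,J_k]$ singular, which gives the upper bound. If $n^2\Gamma(A)\|A'\|<1$, then the corner submatrices of $A+tA'$ are nonsingular for all $t\in[0,1]$. At the first $t$ where total positivity failed, the matrix would be totally nonnegative, contradicting (C2).
\end{proof}

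\paragraph{Null vectors.}
Call a vector $v$ \emph{alternating} if $(-1)^{j-1}v_j\geq0$ for all $j$. For $1\leq i\leq n+1$ and $1\leq j\leq n$, let $v(i,j)$ be a nonzero alternating vector that is supported in $\langle j-i+1,j\rangle$ and annihilated by the rows $\langle i-j+1,i-1\rangle$ of $A$. These are $\min(i,j)-1$ equations in $\min(i,j)$ unknowns. By Cramer's rule, $v(i,j)$ exists, is unique up to a positive factor, and has no zero entry in $\langle j-i+1,j\rangle$. Define
$$
(v_1,\dots,v_{2n}):=\big(v(n+1,1),\dots,v(n+1,n),\,v(n,n),\dots,v(1,n)\big).
$$
For $k\leq n$, the vector $v_k$ has support $J_k$ and is annihilated by the rows $I_{k-1}$. For $k>n$, it has support $J_{k-1}$ and is annihilated by the rows $I_k$.

\begin{lemma}\label{lemNull}
\begin{enumerate}[(i)]
\item We have $Av_k\geq0$ for every $k$.
\item For $q\in\R^n$, the sequence $(v_k^Tq)_{k=1}^{2n}$ has at most as many sign changes as $((-1)^{j-1}q_j)_{j=1}^n$.
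\end{enumerate}
\end{lemma}

\begin{proof}
If $B$ is totally positive and $Bv=\theta e_p$, then $\theta$ has the sign of $v_p$, because $(B^{-1})_{pp}>0$.

(i) Adjoin any further row to the rows annihilating $v_k$. It is the first row of the resulting square submatrix if $k\leq n$, and the last one if $k>n$. The corresponding entry of $v_k$ has index $1$ or $n$, so it is positive.

(ii) Let $i\leq n$ and $j\geq2$. Both $v(i,j-1)$ and $v(i,j)$ satisfy all the conditions defining $v(i+1,j)$ except annihilation by row $i$. By the observation above, row $i$ takes values of signs $(-1)^j$ and $(-1)^{j-1}$ on them. Hence $v(i+1,j)$ is a positive combination of the two. We may take $v(i,1)=e_1$ and $v(1,j)=(-1)^{j-1}e_j$. Consider the list
$$
v(i,1),\dots,v(i,n),\,v(i-1,n),\dots,v(1,n).
$$
We pass from $i$ to $i+1$ by inserting positive combinations between neighbours and then deleting some members. Neither operation increases the number of sign changes of the inner products with $q$. Now compare $i=1$ with $i=n+1$.
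\end{proof}

Put $Z_k:=G_k-G_{k-1}\neq0$ for $1\leq k\leq2n$. The rows $I_k$ of $AG_k$ are those of the identity matrix. So the columns of $Z_k$ are annihilated by the rows $I_{k-1}\cap I_k$ of $A$, and they are supported in $J_{k-1}\cup J_k$. They are therefore multiples of $v_k$. By \eqref{signs},
\begin{align}\label{Z}
Z_k=(-1)^{k-1}w_kv_ku_k^T
\end{align}
with $w_k>0$ and an alternating vector $u_k$. The positive factors in $v_k$ and $u_k$ will be fixed later. Passing to $A^T$ replaces $G_k$ by $G_{2n-k}^T$ and $Z_k$ by $-Z_{2n+1-k}^T$. Hence it replaces $v_k$ by $u_{2n+1-k}$.

\paragraph{A smooth objective.}
Let $\eps:=(1,0,1,\dots,0,1)^T\in\R^n$ and $\Pi:=\diag(\eps)$. Define
\begin{align}\label{H}
H:=\sum_{k=1}^{2n-1}(-1)^{k-1}G_k=\sum_{k\text{ odd}}Z_k=-\sum_{k\text{ even}}Z_k,
\qquad \kappa(A):=\rho(\Pi H\Pi A).
\end{align}
By \eqref{signs}, we have $(-1)^{i+j}H_{ji}>0$ and $|H|=\sum_k|G_k|=\sum_{k\text{ odd}}|Z_k|$. Thus $\kappa(A)$ is the Perron root of the product of two positive matrices, namely the submatrices of $H$ and $A$ with odd indices. It is a smooth function of $A$, invariant under transposition and under positive scaling of rows and columns.

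\begin{proposition}\label{propKappa}
The function $\kappa$ attains a minimum $\kappa_n$ on the totally positive matrices, and
$$
\frac1{4n^4\kappa_n}\leq\Delta_n\leq\frac{2n^3}{\kappa_n}.
$$
\end{proposition}

\begin{proof}
Estimating row sums gives
\begin{align}\label{crude}
\kappa(A)\leq2n^3\,\Gamma(A)\|A\|_{\max},
\end{align}
and the upper bound follows from Proposition~\ref{propRad}.

Since $|v_k|=2\Pi|v_k|-v_k$, Lemma~\ref{lemNull}(i) gives $A|v_k|\leq2A\Pi|v_k|$. Hence $A|H|\leq2A\Pi|H|$, and by transposition $|H|A\leq2|H|\Pi A$. Therefore
$$
\rho(A|H|)\leq2\rho(\Pi|H|A)\leq4\rho(\Pi|H|\Pi A)=4\kappa(A).
$$
Let $(p,q)$ be the Perron vector of $\left(\begin{smallmatrix}0&A\\|H|&0\end{smallmatrix}\right)$, and replace $A$ by $\diag(p)^{-1}A\diag(q)$. Then all row sums of $A$ and $|H|$ equal $\rho(A|H|)^{1/2}$, so
$$
\|A\|_{\max}\leq2\sqrt{\kappa(A)},\qquad\Gamma(A)\leq2\sqrt{\kappa(A)}.
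$$
A minimizing sequence scaled in this way has a limit point. It is totally nonnegative with nonsingular corner submatrices, so it is a minimizer by (C2). Proposition~\ref{propRad} applied to this matrix gives the lower bound.
\end{proof}

We will need a rough a priori estimate of $\kappa_n$.

\begin{example}\label{exPascal}
Consider the symmetric Pascal matrix with entries $\binom{i+j}{i}$, $0\leq i,j<n$. By Vandermonde's convolution, its submatrix with rows $0,\dots,k-1$ and columns $r,\dots,r+k-1$ is $BCB^T$, where $B_{ij}=\binom ij$ and $C_{ij}=\binom r{i-j}$. Both factors are unit lower triangular, so the Pascal matrix is totally positive by (C1). The entries of $B^{-1}$ and $C^{-1}$ are signed binomial coefficients of size at most $2^n$. Thus $\Gamma\leq n^28^n$, and \eqref{crude} gives $\kappa_n\leq2n^532^n$.
\end{example}

\section{Optimality conditions}\label{sOpt}

Throughout this section, $A$ is a minimizer and $\kappa=\kappa_n$. Note that $A^T$ is a minimizer, too.

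\paragraph{Stationarity.}
By the Perron theorem, there are vectors $x,y$, positive at the odd indices and zero at the even ones, such that with $\xi:=\Pi Ay$ and $\eta:=\Pi A^Tx$ we have
$$
\Pi H\xi=\kappa y,\qquad\Pi H^T\eta=\kappa x,\qquad x^T\xi=\eta^Ty=1.
$$
The derivative of $G_l$ in a direction $A'$ is $-G_lA'G_l$. So the derivative of the simple eigenvalue $\kappa$ is $\kappa x^TA'y-\sum_l(-1)^{l-1}\eta^TG_lA'G_l\xi$, and it must vanish. Taking $A'=pe_j^T$ for all $j$, we get
\begin{align}\label{KKT}
\kappa\,(x^Tp)\,y=\sum_l(-1)^{l-1}(\eta^TG_lp)\,G_l\xi\qquad\forall p\in\R^n.
\end{align}

The supports of $v_k$ and $u_k$ contain $1$ or $n$, so we can normalize $\eta^Tv_k=\xi^Tu_k=1$. Then \eqref{Z} gives
$$
w_k=s_{k-1}+s_k,\qquad\mbox{where } s_k:=(-1)^{k-1}\eta^TG_k\xi.
$$
Passing to $A^T$ reverses the sequence $w=(w_1,\dots,w_{2n})$. The vector $h:=H\xi$ is alternating with nonzero entries, and \eqref{H} yields
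\begin{align}\label{h}
h=\sum_{k\text{ odd}}w_kv_k=\sum_{k\text{ even}}w_kv_k.
\end{align}
Multiply \eqref{h}, and also \eqref{KKT} with $p=\xi$, by $\eta^T$. This gives
\begin{align}\label{sums}
\sum_{k\text{ odd}}w_k=\sum_{k\text{ even}}w_k=\kappa,\qquad\sum_k(-1)^{k-1}s_k^2=\kappa.
\end{align}

\paragraph{An intertwining relation.}
Let $\zeta:=A^Tx>0$, so that $\eta=\Pi\zeta$. Define $c\in\R^n$ and $P\in\R^{2n\times n}$ by
$$
c_j:=\zeta_j|h_j|>0,\qquad P_{kj}:=\zeta_j|(v_k)_j|.
$$
Our normalization says that $P\eps=e$. Let $L(w)$ be the square matrix whose $(k,l)$ entry is $w_l$ if $k-l$ is positive and odd, and zero otherwise. Define $L(c)$ in the same way.

\begin{lemma}\label{lemInt}
We have $L(w)P=PL(c)+d\,(\Pi c)^T$, where $d_k:=[k>n]\,\zeta^Tv_k$.
\end{lemma}

\begin{proof}
Put $F_k:=\sum_{l<k}(-1)^{l-1}G_l\xi$. Pairing consecutive terms from the last one downwards, we obtain
\begin{align}\label{F}
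F_k=\sum_{l<k,\ k-l\text{ odd}}w_lv_l.
\end{align}
Fix $k$ and $j$. Write $v_k=v'+v''$, where $v'$ keeps the entries with index greater than $j$ and $v''$ keeps the others. We claim that whenever $j\in J_l$,
\begin{align*}
G_lAv'&=v'-[l<k]\,v_k&&\mbox{if }k\leq n,\\
G_lAv''&=v''-[l\geq k]\,v_k&&\mbox{if }k>n.
\end{align*}
Note that $G_lA$ fixes every vector supported in $J_l$. Let $k\leq n$. If $l\geq k$, then $v'$ is supported in $\langle j+1,k\rangle\subseteq J_l$. If $l<k$, then $v''$ is supported in $J_l$, and $G_lAv_k=0$ because $I_l\subseteq I_{k-1}$. Now let $k>n$. If $l<k$, then $v''$ is supported in $\langle k-n,j\rangle\subseteq J_l$. If $l\geq k$, then $v'$ is supported in $J_l$, and $G_lAv_k=0$ because $I_l\subseteq I_k$. The claim follows.

Take the $j$th entry of \eqref{KKT} with $p=Av'$ or $p=Av''$, respectively. Only the terms with $j\in J_l$ contribute, and $\kappa y_j=\eps_jh_j$. Hence
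\begin{align*}
\eps_jh_j\,\zeta^Tv'&=h_j\,\eta^Tv'-(F_k)_j&&\mbox{if }k\leq n,\\
\eps_jh_j\,\zeta^Tv''&=h_j\,\eta^Tv''-h_j+(F_k)_j&&\mbox{if }k>n.
\end{align*}
Since $\eta^Tv'+\eta^Tv''=1$, both cases read
$$
(F_k)_j=h_j\sum_{i>j}(\eps_i-\eps_j)\zeta_i(v_k)_i+d_k\eps_jh_j.
$$
The summand equals $P_{ki}$ if $i-j$ is odd, and zero otherwise. Multiply by $(-1)^{j-1}\zeta_j$ and use \eqref{F} to get the $(k,j)$ entry of the asserted identity.
\end{proof}

\paragraph{A polynomial identity.}
We can now eliminate the matrix altogether.

\begin{theorem}\label{thmPoly}
There are a complex polynomial $a$ of degree $2n$ and numbers $0<\omega_1<\dots<\omega_m$ with the following properties, where
$$
R(z):=\sqrt{\kappa_n/2}\;z\prod_{r=1}^m\big(1-z^2/\omega_r^2\big).
$$
\begin{enumerate}[(i)]
\item All zeros of $a$ lie in the open upper half-plane, $a(0)=1$, $a'(0)=\ii\kappa_n$, and $a(-t)=\overline{a(t)}$ for $t\in\R$.
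\item The continuous argument $\varphi$ of $a$ on $\R$ with $\varphi(0)=0$ satisfies $\varphi(\omega_r)=r\pi$ for $r=1,\dots,m$.
\item We have $|a(t)|^2=1+R(t)^4$ for $t\in\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define polynomials in $z$ by
\begin{align*}
\psi_0=\psi_1&=1,&\psi_{k+1}&=\psi_{k-1}+\ii zw_k\psi_k&&(1\leq k\leq2n),\\
\chi_0=0,\ \chi_1&=1,&\chi_{j+1}&=\chi_{j-1}+\ii zc_j\chi_j&&(1\leq j\leq n).
\end{align*}
The vectors $\psi=(\psi_k)_{k=1}^{2n}$ and $\chi=(\chi_j)_{j=1}^n$ satisfy
\begin{align}\label{res}
(I-\ii zL(w))\psi=e,\qquad(I-\ii zL(c))\chi=\eps,\qquad\chi_{n+1}=\ii z(\Pi c)^T\chi.
\end{align}
Consider the following two polynomials of degree $2n$:
$$
a:=\frac{\psi_{2n+1}+\psi_{2n}}2=1+\frac{\ii z}2\sum_{k=1}^{2n}w_k\psi_k,\qquad
b:=\frac{\psi_{2n+1}-\psi_{2n}}2=\frac{\ii z}2\sum_{k=1}^{2n}(-1)^kw_k\psi_k.
$$

\emph{Property (i).} The recurrence gives
\begin{align}\label{cons}
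\re(\psi_{k+1}\overline{\psi_k})=1-\im z\sum_{l=1}^kw_l|\psi_l|^2.
\end{align}
For $k=2n$ the left-hand side is $|a|^2-|b|^2$. So $a\neq0$ when $\im z\leq0$, and
\begin{align}\label{ab}
|a|^2=1+|b|^2\quad\mbox{on }\R.
\end{align}
Both $a$ and $b$ are real polynomials in $\ii z$, and $a'(0)=\ii\kappa$ by \eqref{sums}. This proves (i). In particular, $\varphi$ is odd and increases strictly from $-n\pi$ to $n\pi$.

\emph{Property (ii).} The polynomials $p_j:=\ii^{1-j}\chi_j$ are real and satisfy $p_{j+1}=zc_jp_j-p_{j-1}$. Thus $p_{n+1}$ is a multiple of the characteristic polynomial of a Jacobi matrix with zero diagonal. It has $n$ simple real zeros, which we denote by $0,\pm\omega_1,\dots,\pm\omega_m$.

Let $z$ be one of them. By Lemma~\ref{lemInt} and \eqref{res}, we have $(I-\ii zL(w))P\chi=P\eps-\chi_{n+1}d=e$. Hence $\psi=P\chi$, that is,
\begin{align}\label{psi}
\psi_k=v_k^Tq\quad(1\leq k\leq2n),\qquad\mbox{where }q_j:=(-1)^{j-1}\zeta_j\chi_j.
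\end{align}
By \eqref{h}, both $\psi_{2n}$ and $\psi_{2n+1}$ then equal $1+\ii zc^T\chi=\chi_n+\chi_{n+1}=\chi_n$. So $b(z)=0$, and $a(z)=\chi_n(z)$ is real. Consequently, $\varphi(\omega_1)<\dots<\varphi(\omega_m)$ are positive multiples of $\pi$. Writing $\varphi(\omega_m)=N\pi$, it remains to show that $N\leq m$.

On the real line, the quotients $\psi_{k+1}/\psi_k$ and $a/\psi_{2n}$ have positive real parts by \eqref{cons}. By continuity,
$$
\varphi=\sum_{k=1}^{2n-1}\Arg\frac{\psi_{k+1}}{\psi_k}+\Arg\frac a{\psi_{2n}},
$$
with all terms in $(-\pi/2,\pi/2)$. At $z=\omega_m$ the last term vanishes. So the arguments of $\psi_1,\dots,\psi_{2n}$ move from $0$ to $N\pi$ in steps shorter than $\pi/2$, and $(\re\psi_k)_{k=1}^{2n}$ has at least $N$ sign changes. On the other hand, $\chi_j$ is purely imaginary for even $j$, so $\re q$ has at most $m+1$ nonzero entries. Now \eqref{psi} and Lemma~\ref{lemNull}(ii) give $N\leq m$.

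\emph{Property (iii).} We first show that the $n$ zeros of $b$ found above are double. Mark by a tilde the objects belonging to the minimizer $A^T$, so that $\tilde w_k=w_{2n+1-k}$. For a second variable $z'$, put $\theta_k:=\tilde\psi_{2n+1-k}(z')$. Summing the increments of $(-1)^k(\psi_{k+1}\theta_k-\psi_k\theta_{k+1})$ between $k=0$ and $k=2n$ gives
\begin{align}\label{wr}
2b(z)-2\tilde b(z')=\ii(z+z')\sum_{k=1}^{2n}(-1)^kw_k\,\psi_k(z)\,\tilde\psi_{2n+1-k}(z').
\end{align}
In particular, $\tilde b(-z)=b(z)$, whence $|\tilde a|=|a|$ on $\R$ by \eqref{ab}. Both polynomials have all zeros in the upper half-plane and equal $1$ at the origin. So $\tilde a=a$, and $\tilde\omega_r=\omega_r$ by (ii).

Let $z$ be a zero of $\chi_{n+1}$. Then \eqref{psi} applies to $A^T$ at the point $-z$, and gives $\tilde\psi_{2n+1-k}(-z)=u_k^T\tilde q$ for some $\tilde q$. Differentiate \eqref{wr} in $z$ and put $z'=-z$. By \eqref{Z},
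$$
2b'(z)=\ii\sum_k(-1)^kw_k\,q^Tv_ku_k^T\tilde q=-\ii\,q^T\Big(\sum_kZ_k\Big)\tilde q=0.
$$
As $\deg b=2n$, the polynomial $b$ is a constant multiple of $R^2$.

To find the constant, note that $\psi_k=1+\ii z\sum_{l<k}s_l+O(z^2)$. By \eqref{sums}, the coefficient of $z^2$ in $b$ is
$$
-\frac12\sum_k(-1)^k(s_{k-1}+s_k)\sum_{l<k}s_l=-\frac12\sum_k(-1)^{k-1}s_k^2=-\frac\kappa2.
$$
Thus $b=-R^2$, and (iii) follows from \eqref{ab}.
\end{proof}

\begin{corollary}\label{corW}
We have $a=E+\ii RW$ with real even polynomials $E$ and $W$, where
$$
W(0)=\sqrt{2\kappa_n}.
$$
The polynomial $W$ has degree $2m$, and its zeros are real and lie outside $[-\omega_m,\omega_m]$. On this interval, $|R|\leq|W|\leq W(0)$.
\end{corollary}

\begin{proof}
On $\R$, the function $\im a$ is an odd polynomial of degree at most $2n-1$. It vanishes at the $2n-1$ points where $\varphi\in\pi\mathbb{Z}$. By (ii), those in $[-\omega_m,\omega_m]$ are exactly the zeros of $R$. Together with $W(0)=\kappa_n/R'(0)$, this gives everything except $|R|\leq|W|$.

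Similarly, $E$ has degree $2n$ and $2n$ simple real zeros, so it has exactly one critical point between consecutive zeros. Property (iii) reads
\begin{align}\label{pell}
E^2-1=R^2(R^2-W^2).
\end{align}
Thus each zero of $R$ is a critical point of $E$ with $|E|=1$. By (ii), every interval between consecutive zeros of $E$ that meets $[-\omega_m,\omega_m]$ contains such a point. So $|E|\leq1$ on $[-\omega_m,\omega_m]$, and \eqref{pell} gives $|R|\leq|W|$ there.
\end{proof}

\begin{example}
Let $n=3$ and rescale the variable so that $\omega_1=1$. Then $R=\beta z(1-z^2)$ and $E=(1-z^2)^2(2-\beta^2z^2)-1$ for some $\beta>0$. From \eqref{pell},
$$
\beta^2W^2=8+2\beta^2-(4+8\beta^2)z^2+4\beta^2z^4.
$$
This is a square only for $\beta^2=1\pm1/\sqrt2$. At the positive zero of $W$ we have $\varphi=2\pi$ and so $E>0$, which excludes the plus sign. Hence $\kappa_3=W(0)^2/2=9+4\sqrt2$. Direct evaluation of \eqref{H} shows that this value is attained by
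$$
A=\begin{pmatrix}3+\sqrt2&\sqrt2&1\\\sqrt2&1&\sqrt2\\1&\sqrt2&3+\sqrt2\end{pmatrix}.
$$
\end{example}

\section{The exponential rate}\label{sAsy}

From now on, we replace $z$ by $\omega_mz$ in $a$, $R$ and $W$. The largest zero of $R$ becomes $1$, and $W(0)$ does not change. Let $\nu_n$ be the uniform probability measure on the zeros of $R$, and put
$$
U_n(z):=\frac1n\log|R(z)|=\lambda_n+\int\log|z-t|\,d\nu_n(t),\qquad
V_n(t+\ii s):=\frac1n\log\big|a(t-\ii|s|)\big|.
$$
In each half-plane, $V_n$ is the Poisson integral of its values on $\R$. By Theorem~\ref{thmPoly}(iii), these values satisfy
\begin{align}\label{Vn}
0\leq V_n-2U_n^+\leq\frac{\log2}{2n},\qquad\mbox{where }U_n^+:=\max(U_n,0).
\end{align}
The measure $d\sigma_n:=\varphi'(t)\,dt/(\pi n)$ has total mass $2$. The function $\varphi'/\pi$ is the sum of the Poisson kernels of the zeros of $a$, and therefore
\begin{align}\label{pot}
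V_n(z)=V_n(\ii)+\int\log\Big|\frac{z-t}{\ii-t}\Big|\,d\sigma_n(t),\qquad z\notin\R.
\end{align}

\paragraph{Passage to the limit.}
By Example~\ref{exPascal} and Corollary~\ref{corW}, we have $|R|\leq|W|\leq C^n$ on $[-1,1]$ for an absolute constant $C$. A monic polynomial of degree $n$ has maximum modulus at least $2^{1-n}$ on $[-1,1]$, so $\lambda_n\leq\log(2C)$. At the point of $(0,1)$ where $\varphi=\pi/2$, we have $|RW|=|a|\geq1$. Thus $|R|\geq C^{-n}$ there, and $\lambda_n\geq-\log(2C)$.

Consequently, every sequence of odd $n\to\infty$ has a subsequence along which $\lambda_n\to\lambda\in\R$, $\nu_n\to\nu$ weakly and $\sigma_n\to\sigma$ vaguely. Fix such a subsequence and put
$$
U(z):=\lambda+\int\log|z-t|\,d\nu(t).
$$
This function is even and upper semicontinuous. On $[1,\infty)$ it increases strictly and continuously to $+\infty$, where $U(1)=-\infty$ is allowed.

We have $U_n\to U$ in $L^1_{\mathrm{loc}}(\R)$, and after passing to a further subsequence also almost everywhere on $\R$. The functions $U_n^+(t)$ are uniformly $O(\log(2+|t|))$. By \eqref{Vn} and dominated convergence, $V_n$ converges off $\R$ to the Poisson integral $V$ of $2U^+|_\R$. The integrand in \eqref{pot} is continuous and vanishes at infinity, so \eqref{pot} holds also for $V$ and $\sigma$. In particular, $\sigma$ is the Riesz measure of $V$.

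By Theorem~\ref{thmPoly}(ii), the measure $\sigma_n$ gives mass $1/n$ to each interval between consecutive zeros of $R$. So its restriction to $[-1,1]$ tends weakly to $\nu$, and
\begin{align}\label{sn}
\sigma\geq\nu,\qquad\sigma=\nu\ \mbox{ on }(-1,1).
\end{align}

\begin{lemma}\label{lemNeg}
The function $U$ is finite and continuous on $(-1,1)$. There is $\tau\geq1$ such that $U(\pm\tau)=0$, and for real $t$ we have $U(t)<0$ if $|t|<\tau$ and $U(t)>0$ if $|t|>\tau$.
\end{lemma}

\begin{proof}
Off the real line, $V-U$ coincides with
$$
D(z):=V(\ii)-U(\ii)+\int\log\Big|\frac{z-t}{\ii-t}\Big|\,d(\sigma-\nu)(t).
$$
By \eqref{sn}, the function $D$ is harmonic near $(-1,1)$ and concave on this interval. Taking vertical limits, we get $D=2U^+-U=|U|$ almost everywhere on $(-1,1)$, so $D\geq0$ there. On the open set $O:=\{t\in(-1,1);\ U(t)<0\}$ the boundary data of $V$ vanish. Hence $U=-D$ at every point of $O$.

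Suppose that $O$ is empty. Then $U\geq0$ on $[-1,1]$ by semicontinuity, and so on $\R$. Thus $V=2U$ and $\sigma=2\nu$. By \eqref{sn}, the measure $\nu$ is concentrated on $\pm1$. This gives $U(1)=-\infty$, a contradiction.

So the nonnegative concave function $D$ is positive somewhere on $(-1,1)$, and therefore everywhere on it. A segment is non-thin at its end points \cite[Theorem~3.8.3]{Ran}, which means that the value of a subharmonic function at an end point is its upper limit along the segment. If a component of $O$ had an end point $t\in(-1,1)$, we would get $U(t)=-D(t)<0$, that is, $t\in O$. Hence $O=(-1,1)$. The same property gives $U(1)\leq0$, and we let $\tau$ be the zero of $U$ in $[1,\infty)$.
\end{proof}

\paragraph{Identification of the limit.}
Lemma~\ref{lemNeg} turns \eqref{sn} into a linear eigenvalue problem for $\nu$.

\begin{lemma}\label{lemU}
We have $-2U(0)=\log\gamma$.
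\end{lemma}

\begin{proof}
The boundary data of $V$ vanish on $(-\tau,\tau)$. On this interval, $\sigma$ has a density equal to $1/\pi$ times the normal derivative of $V$, namely
$$
f(t)=\frac2{\pi^2}\int_{|s|>\tau}\frac{U(s)}{(s-t)^2}\,ds
=\frac2{\pi^2}\int_{|s|>\tau}\frac{U'(s)}{s-t}\,ds.
$$
This density is positive and continuous. The measure $\nu$ has no atoms at $\pm1$. For $\tau=1$ this follows from $U(\pm1)=0$, and for $\tau>1$ from $\nu\leq\sigma$. Hence $d\nu=f\,dt$ on $[-1,1]$. Inserting $U'(s)=\int(s-r)^{-1}d\nu(r)$, we obtain
$$
f(t)=\frac2{\pi^2}\int_{-1}^1\left(\int_{|s|>\tau}\frac{ds}{(s-t)(s-r)}\right)f(r)\,dr.
$$
Substitute $t=\tau\tanh\alpha$ and $r=\tau\tanh\beta$. The inner integral equals
$$
\frac{2(\alpha-\beta)}{t-r}=\frac{2(\alpha-\beta)\cosh\alpha\cosh\beta}{\tau\sinh(\alpha-\beta)}.
$$
Define $\ell\in(0,\infty]$ by $\tanh\ell=1/\tau$, and put $g(\alpha):=f(\tau\tanh\alpha)/\cosh\alpha$. The equation becomes
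$$
T_\ell g=\frac{\pi^2}4\,g\quad\mbox{pointwise on }(-\ell,\ell),\qquad g>0.
$$
The Schur test gives $\|T_\ell\|\leq\pi^2/4<\|T_\infty\|$, so $\ell$ is finite. Then $g$ is a bounded positive eigenfunction, and $\|T_\ell\|=\pi^2/4$. Thus $\ell$ and $g$ are those in \eqref{gamma}. Finally, $d\nu=\tau g(\alpha)\,d\alpha/\cosh\alpha$ is a probability measure, and
\begin{equation*}
U(0)=U(0)-\frac{U(\tau)+U(-\tau)}2=\int\log\frac{|t|}{\sqrt{\tau^2-t^2}}\,d\nu
=\int\log|\sinh\alpha|\,d\nu=-\frac{\log\gamma}2.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lemW}
Along the chosen subsequence, $\frac1n\log W(0)\to-U(0)$.
\end{lemma}

\begin{proof}
\emph{Lower bound.} We have $W(0)=\varphi'(0)/R'(0)$. As $V_n(0)=0$, the Poisson formula gives $\varphi'(0)/n=\frac1\pi\int_\R V_n(t)t^{-2}dt$. This has a positive lower limit by Fatou's lemma. For every $M>0$,
$$
\frac1n\log R'(0)\leq\lambda_n+\int\max(\log|t|,-M)\,d\nu_n(t)+\frac Mn.
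$$
Letting $n\to\infty$ and then $M\to\infty$, we get $\limsup\frac1n\log R'(0)\leq U(0)$. Hence $\liminf\frac1n\log W(0)\geq-U(0)$.

\emph{Upper bound.} By \eqref{pell}, we have $W^2\leq R^2+R^{-2}$ on $\R$. By Corollary~\ref{corW}, we have $|W(t)|\geq W(0)(1-t^2)^m$ for $|t|<1$. So for almost every $t\in(-1,1)$,
$$
\limsup\frac1n\log W(0)\leq|U(t)|-\frac12\log(1-t^2).
$$
Let $t\to0$ and use Lemma~\ref{lemNeg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Lemmas~\ref{lemNeg} and~\ref{lemU} give $\gamma>1$. Since $2\kappa_n=W(0)^2$, Lemmas~\ref{lemU} and~\ref{lemW} show that every sequence of odd $n\to\infty$ has a subsequence with $\kappa_n^{1/n}\to\gamma$. Hence $\kappa_n^{1/n}\to\gamma$ over all odd $n$, and Proposition~\ref{propKappa} proves the theorem for these.

In the max-norm, deleting the last row and column of a matrix neither decreases its radius nor increases its norm. So $\Delta_n$ is nonincreasing, which settles even $n$. Passing to another norm satisfying \eqref{norm} changes $\Delta_n$ by a factor of at most $n^2$.
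\end{proof}

\paragraph{Differences of totally positive matrices.}
Let $n$ be arbitrary. Denote by $M_n$ the infimum of all $M$ such that every $n\times n$ matrix with entries in $[-1,1]$ is a difference of two totally positive matrices with entries at most $M$.

\begin{corollary}
We have $M_n=\gamma^{n+o(n)}$.
\end{corollary}

\begin{proof}
Use the max-norm. There is a totally positive $A$ with $\delta^*(A)>1$ and $\|A\|\leq2/\Delta_n$. Writing $B=(A+B)-A$ shows that $M_n\leq1+2/\Delta_n$.

Conversely, suppose that the matrix with entries $(-1)^{i+j}$ equals $A_1-A_2$, where $A_1$ and $A_2$ are totally positive. Garloff's theorem \cite{Gar} says that if two totally positive matrices differ by a matrix with the checkerboard sign pattern, then every matrix lying entrywise between them is totally positive. So $A:=(A_1+A_2)/2$ has $\delta^*(A)\geq1/2$. Thus $\|A\|\geq1/(2\Delta_n)$, and $M_n\geq1/(2\Delta_n)$.
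\end{proof}

\section{Conclusion}

The largest relative radius of total positivity in order $n$ is $\gamma^{-n+o(n)}$, with $\gamma$ given by \eqref{gamma}. For odd $n$, suitably scaled minimizers of the Perron root $\kappa$ are optimal up to a polynomial factor, and the minimum obeys the exact identities of Theorem~\ref{thmPoly}. We have not determined the subexponential factor in $\Delta_n$, which may depend on the norm, and we do not know whether $\gamma$ can be expressed by classical constants.

\end{document}
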